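\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\sd}{\mathsf d}
\newcommand{\WOP}{\mathcal{WOP}_2}

\title{Graphon mutual holding with large holding limits:\\ full insurance, sandpiles and sticky diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the graphon mean field game of mutual holding of Cui, Deng and Xiang, we let a connected graphon $K$ decide who may hold whom, by capping positions at $\lambda K(u,v)$. We ask what becomes of the bang-bang equilibria as $\lambda\to\infty$. For Lipschitz, nondegenerate coefficients satisfying a level-set condition, every limit solves a degenerate McKean--Vlasov SDE with two regimes. When the average drift is nonnegative, all risk disappears and $K$ plays no role. When it is negative, a positive fraction of the agents keep their whole volatility, and a divisible sandpile on $K$ selects them. If the average drift starts negative, the drift is smooth and suitably monotone, the volatility is constant and the degrees are bounded below, we prove that the limit is unique and is reached at the optimal rate $1/\lambda$ in stop-loss distance. If moreover the drift deteriorates at a positive rate, the limit is sticky along a moving boundary and has no strong solution.
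\end{abstract}

\section{Introduction}

In the mutual holding game of Djete and Touzi \cite{DT}, agents diversify their idiosyncratic risk by holding each other's equity. At equilibrium they hold, up to an exogenous limit, all competitors with nonnegative drift. This halves the volatility of those competitors. Default was added in \cite{DGT} and common noise in \cite{BDT}, where the authors observe that the interaction found in \cite{DT} is produced by the holding limit.

Cui, Deng and Xiang \cite{CDX} made the agents heterogeneous through a graphon $G$. They found the equilibrium dynamics, proved weak existence and built approximate Nash equilibria. Their graphon acts only on the idiosyncratic coefficients. Anyone may still hold anyone, and the equilibrium is computed for positions in $[0,1]$.

In this paper the holdings themselves are carried by a network. An agent with label $u$ may hold at most $\lambda K(u,v)$ of an agent with label $v$, so that $K\equiv1$, $\lambda=1$ is the model of \cite{CDX}. If everyone used the whole limit, all volatility would vanish as $\lambda\to\infty$ on any connected network. We ask:
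\begin{quote}
\emph{Do large holding limits also remove the risk at equilibrium, and does the shape of the network still matter in the limit?}
\end{quote}

We give two sets of results. First, under Lipschitz, nondegeneracy and level-set conditions, the answer for the bang-bang equilibria depends on the sign of the average idiosyncratic drift $\bar b_t$ (Theorem \ref{thm:limit}). If $\bar b_t\ge0$, every agent has drift $\bar b_t$ and no volatility in the limit. If $\bar b_t<0$, the profits spread through the network as in a divisible sandpile. Agents whose losses get filled are frozen, and all the others keep their whole volatility. This second redistribution rule determines $K$ up to a constant factor (Proposition \ref{prop:id}).

Second, we solve the limiting equation for a class of monotone models with $\bar b_0<0$, constant volatility and degrees bounded below (Assumption \ref{ass:R} and Theorem \ref{thm:rec}). The class contains Ornstein--Uhlenbeck dynamics with positive graphon externalities. The diffusion coefficient of the limit jumps to zero across a boundary that depends on the law. We show that this boundary can be computed from the current drift function and the \emph{initial} positions of the agents. This leads to uniqueness in law and to the optimal rate $1/\lambda$. If the drift deteriorates at a positive rate, the boundary is sticky and there is no strong solution.

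Several tools come from other areas. The divisible sandpile and its least action principle are due to Levine and Peres \cite{LP}; see also \cite[Proposition 2.5]{LMPU}. Our threshold $\bar b_t=0$ corresponds to the critical density of \cite{LMPU}. Chip-firing on graphons is studied in \cite{KLT}. The comparison of diffusions through convex test functions goes back at least to Hajek \cite{H}. Sticky Brownian motion has no strong solution by \cite{Chi,W,EP,Ba}, and Karatzas, Shiryaev and Shkolnikov \cite{KSS} deduced the same for $\dd Y=v\,\dd t+\one_{\{Y>0\}}\dd W$ with a constant $v>0$. Our drift depends on time and state, so we give a direct proof based on upcrossings. Sticky equations with time-dependent drift appear in \cite{EZ}, and other mean field equations with discontinuous volatility in \cite{N}. We know of no earlier study of the limit $\lambda\to\infty$, even for $K\equiv 1$.

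Section \ref{sec:main} states the results. Section \ref{sec:wp} proves those that hold for general coefficients, and Section \ref{sec:rec} treats the monotone models.

\subsection{Notations}

\noindent\textbf{Graphons.} Let $I=[0,1]$. A graphon is a symmetric Borel map $I^2\to[0,1]$. We fix two graphons $G$ and $K$, which may be equal. Throughout, $K$ is \emph{connected}: $\int_{A\times A^c}K>0$ whenever $0<|A|<1$. Its degree $d(u)=\int_IK(u,v)\dd v$ is then positive a.e. We set
\[
\kappa_\lambda(u)=\frac1{1+\lambda d(u)},\qquad\kappa_\infty=0 .
\]
Labels $U$ are uniform on $I$, and $\E_u=\E[\,\cdot\,|U=u]$. A hat denotes an independent copy.

\smallskip\noindent\textbf{Measures and metrics.} For a law $\mu$ on $I\times\R$, let $[G\mu](u)=\int_IG(u,v)\mu(\dd v,\cdot)$. As in \cite{CDX}, the space $\mathcal M^2(\R)$ of finite measures with a second moment carries the metric $\WOP$ of \cite{LL}, with reference point $0$. We use three of its properties.
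\begin{itemize}
\item If $m,m'$ have the same mass $a>0$, then $\WOP(m,m')=a\,\mathcal W_2(m/a,m'/a)$.
\item If $m$ has mass at most one, then $\WOP^2(m,0)\le1+\int y^2m(\dd y)$.
\item The map $m\mapsto\int y\,m(\dd y)$ is Lipschitz.
\end{itemize}
The stop-loss distance between the laws of two integrable variables is
\[
\sd(\xi,\xi')=\sup_{x\in\R}\big|\E(\xi-x)^+-\E(\xi'-x)^+\big| .
\]
It dominates $|\E\xi-\E\xi'|$. Writing a function as an affine part plus a mixture of the functions $(\cdot-x)^+$ gives
\begin{equation}\label{eq:sl}
|\E\psi(\xi)-\E\psi(\xi')|\le\big(\|\psi'\|_\infty+\mathrm{TV}(\psi')\big)\,\sd(\xi,\xi').
\end{equation}

\smallskip\noindent\textbf{Mollifiers.} We denote by $\rho_\eta\le1/\eta$ a smooth even probability density supported in $[-\eta,\eta]$, and we set $H_\eta=(\cdot)^+*\rho_\eta$.

\section{Main results}\label{sec:main}

\subsection{Problem formulation}

Fix $T>0$, a nondecreasing Lipschitz utility $g$, and an initial law $\nu(\dd u,\dd x)=\nu_u(\dd x)\dd u$ with a finite moment of some order $p>2$.

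\begin{assumption}\label{ass:1}
The maps $b,\sigma:[0,T]\times I\times\R\times\mathcal M^2(\R)\to\R$ are Borel, and Lipschitz in $(x,m)$ uniformly in $(t,u)$. The function $b(\cdot,\cdot,0,0)$ is bounded, and $\sigma$ lies between two positive constants. For all $(t,u,m)$ and $a\ge0$, the set $\{x:b(t,u,x,m)=-a\}$ is Lebesgue-null.
\end{assumption}

Let $\mu$ be the law of a pair $(U,X)$, where $X$ is continuous and $\E\sup_tX_t^2<\infty$. We write $\mu_t=\mathcal L(U,X_t)$ and
\[
(b_t,\sigma_t)(u,x)=(b,\sigma)\big(t,u,x,[G\mu_t](u)\big),\qquad\bar b_t=\E\,b_t(U,X_t).
\]
For $\lambda\in(0,\infty)$, let $\mathcal A_\lambda$ be the set of Borel strategies with
\[
0\le\pi(t,u,x,v,y)\le\lambda K(u,v).
\]
Here $\pi(t,u,x,v,y)$ is the position of agent $(u,x)$ in agent $(v,y)$. Apart from this constraint, the game is that of \cite{CDX}. We say that $\mu$ is \emph{consistent} with $\pi$ if $\mu_0=\nu$ and $\dd X_t=B_t(U,X_t)\dd t+\Sigma_t(U,X_t)\dd W_t$, where $B$ is square integrable and
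\begin{equation}\label{eq:cons}
(1+\Pi_t)B_t=b_t+\int\pi(t,\cdot,v,y)B_t(v,y)\mu_t(\dd v,\dd y),\qquad(1+\Pi_t)\Sigma_t=\sigma_t,
\end{equation}
with $\Pi_t(u,x)=\int\pi(t,v,y,u,x)\mu_t(\dd v,\dd y)$. A deviation to $\beta\in\mathcal A_\lambda$ is the Girsanov change of measure with kernel
\[
\frac1{\sigma_t(U,X_t)}\int(\beta-\pi)(t,U,X_t,v,y)B_t(v,y)\mu_t(\dd v,\dd y).
\]
Let $J_{\pi,\mu}(\beta)$ be the expectation of $g(X_T)$ under the new measure.

\begin{definition}
A pair $(\pi,\mu)$ with $\pi\in\mathcal A_\lambda$ is a $\lambda$-equilibrium if $\mu$ is consistent with $\pi$ and $J_{\pi,\mu}(\pi)=\sup_{\beta\in\mathcal A_\lambda}J_{\pi,\mu}(\beta)$.
\end{definition}

An agent who is held up to the limit retains the fraction $\kappa_\lambda(u)$ of her gains. Letting $\lambda\to\infty$ thus allows her neighbours to own almost all of her equity.

\subsection{Explicit solution for a finite holding limit}

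Let $f$ be a square integrable variable, defined jointly with a label $U$. For $\lambda\in(0,\infty]$ and a function $k$ on $I$, put
\begin{equation}\label{eq:T}
\T^f_\lambda k(u)=\E\left[\frac{K(u,U)}{d(U)+1/\lambda}\big(f+k(U)\big)^+\right],
\qquad c_\lambda[f]=\lim_{j\to\infty}\uparrow(\T_\lambda^f)^j0\in[0,\infty].
\end{equation}
For $K\equiv1$ and $\lambda=1$, the fixed point equation is $c=\frac12\E(f+c)^+$, as in \cite{DT,CDX}. For $\lambda=\infty$, the iteration is a divisible sandpile. Each agent starts with the signed mass $f$. At each round, those with positive mass hand it to their neighbours in proportion to $K$. An agent with label $u$ receives the total mass $c_\infty[f](u)$.

Given $\lambda\in(0,\infty]$ and $\mu$, we set
\[
c_t=c_\lambda[b_t(U,X_t)],\qquad\Gamma_t(u,x)=b_t(u,x)+c_t(u).
\]
For finite $\lambda$, consider the following equation, with coefficients evaluated at $(U,X_t)$:
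\begin{equation}\label{eq:El}
\dd X_t=\big(\kappa_\lambda\Gamma_t^+-\Gamma_t^-\big)\dd t+\sigma_t\big(\one_{\{\Gamma_t<0\}}+\kappa_\lambda\one_{\{\Gamma_t\ge0\}}\big)\dd W_t,\qquad\mu_0=\nu .
\end{equation}
Solutions are always weak solutions with $\E\sup_tX_t^2<\infty$.

\begin{theorem}\label{thm:fin}
Let Assumption \ref{ass:1} hold and let $\lambda<\infty$. Then \eqref{eq:El} has a solution. For the law $\mu$ of any solution, $(\pi^*,\mu)$ is a $\lambda$-equilibrium, where
\[
\pi^*(t,u,x,v,y)=\lambda K(u,v)\one_{\{\Gamma_t(v,y)\ge0\}} .
\]
\end{theorem}

We call these the bang-bang equilibria.

\subsection{Large holding limits}

The limiting equation uses $c_t=c_\infty[b_t(U,X_t)]$ and reads
\begin{equation}\label{eq:Ei}
\dd X_t=\big(\bar b_t^{\,+}-\Gamma_t^-\big)\dd t+\sigma_t\one_{\{\Gamma_t<0\}}\dd W_t,\qquad\mu_0=\nu .
\end{equation}

\begin{theorem}\label{thm:limit}
Let Assumption \ref{ass:1} hold, and let $\mu^\lambda$ be the law of any solution of \eqref{eq:El}. The family $(\mu^\lambda)$ is relatively compact for $\mathcal W_2$ on $I\times C([0,T])$, and every limit point as $\lambda\to\infty$ solves \eqref{eq:Ei}. For any solution of \eqref{eq:Ei} and any $t$:
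\begin{itemize}
\item[\rm(i)] If $\bar b_t\ge0$, then almost every agent has drift $\bar b_t$ and volatility zero.
\item[\rm(ii)] If $\bar b_t<0$, the agents with $\Gamma_t\ge0$ have zero drift and zero volatility. The others have drift $\Gamma_t<0$ and volatility $\sigma_t$, and their proportion is at least $\bar b_t^{\,2}/\E[b_t(U,X_t)^2]$.
\end{itemize}
\end{theorem}

The rule in (i) does not involve $K$. The rule in (ii) involves all of $K$, in the following sense.

\begin{proposition}\label{prop:id}
Suppose that two connected graphons $K,K'$ give the same variable $(f+c_\infty[f](U))^-$ for every bounded $f$ with $\E f<0$. Then $K'$ is a.e.\ a constant multiple of $K$.
\end{proposition}

\subsection{Uniqueness, rate and stickiness}

\begin{assumption}\label{ass:R}
\begin{itemize}
\item[\rm(i)] $\sigma$ is a positive constant, $\inf_Id>0$, and $\sup_u\int x^2\nu_u(\dd x)<\infty$.
\item[\rm(ii)] $b(t,u,x,m)=h\big(t,u,x,\int y\,m(\dd y)\big)$, where $h$ is Borel and $h(0,\cdot,0,0)$ is bounded. For some $L\ge1$, the function $h(t,u,x,z)$ is $L$-Lipschitz and nonincreasing in $t$, is $L$-Lipschitz and nondecreasing in $z$, and is $C^2$ in $x$ with
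\begin{equation}\label{eq:der}
L^{-1}\le|\partial_xh|\le L,\qquad|\partial_x^2h|\le L,\qquad\int_\R|\partial^2_xh|\,\dd x\le L .
\end{equation}
\item[\rm(iii)] $\bar b_0<0$.
\end{itemize}
\end{assumption}

This implies Assumption \ref{ass:1}. An example for (ii) is $h=\theta(t,u)-x+az$, with $a\ge0$ and with $\theta$ bounded, nonincreasing and uniformly Lipschitz in $t$.

\begin{theorem}\label{thm:rec}
Let Assumption \ref{ass:R} hold.
\begin{itemize}
\item[\rm(i)] The solution $X$ of \eqref{eq:Ei} is unique in law, so the whole family $\mu^\lambda$ converges to its law. For all $t$, we have $\bar b_t\le L^{-2}e^{-Lt}\,\bar b_0<0$ and
\begin{equation}\label{eq:ab}
c_t=c_\infty[b_t(U,X_0)],\qquad\Gamma_t^+(U,X_t)=\Gamma_t^+(U,X_0).
\end{equation}
The functions $b_t$ and $c_t$ are nonincreasing in $t$.
\item[\rm(ii)] Let $X^\lambda$ be any solution of \eqref{eq:El}, with threshold $c^\lambda$. Let $D(\lambda)$ be the essential supremum over $u$ of $\sup_t\sd(X_t^\lambda,X_t)$, with laws conditioned on $U=u$. There is a constant $C$ such that, for all large $\lambda$,
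\[
\sup_{t,u}|c^\lambda_t(u)-c_t(u)|+D(\lambda)\le C/\lambda .
\]
If $\PP(b_0(U,X_0)>0)>0$, then $\liminf_{\lambda\to\infty}\lambda D(\lambda)>0$.
\item[\rm(iii)] Suppose in addition that, for some $\eta>0$, either $\partial_th\le-\eta$, or $\partial_zh\ge\eta$ and $G\ge\eta$. For an agent with $\Gamma_0(U,X_0)<0$, the set $\{t:\Gamma_t(U,X_t)=0\}$ a.s.\ contains no interval, yet it has positive Lebesgue measure with positive probability. No solution of \eqref{eq:Ei} is adapted to the augmented filtration of $(U,X_0,W)$.
\end{itemize}
\end{theorem}

\begin{remark}
If $h$ depends only on $(u,x)$, then \eqref{eq:ab} gives $c_t=c_0$. Each agent then diffuses until she reaches $\{b_0+c_0\ge0\}$ and stops there. The second case of (iii) shows that positive graphon externalities are enough to turn this absorbing boundary into a sticky one.
\end{remark}

\begin{remark}
We do not claim uniqueness for \eqref{eq:Ei} under Assumption \ref{ass:1} alone. All results concern the bang-bang equilibria of the continuum game.
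\end{remark}

\section{Well-posedness and passage to the limit}\label{sec:wp}

\subsection{Technical lemmas}

We use two elementary facts.

\smallskip\noindent(F1) Let $\xi^n\to\xi$ in probability, all uniform on $I$ or all uniform on $I^2$. Then $F(\xi^n)\to F(\xi)$ in probability for any Borel map $F$ into a separable metric space. This follows from Lusin's theorem.

\smallskip\noindent(F2) If $K(U,\hat U)(w-\hat w)=0$ a.s., then $w$ is a.s.\ constant. To see this, fix $a$ and let $q(u)=\PP(w>a|U=u)$. Then $K=0$ a.e.\ on $\{q>0\}\times\{q<1\}$. By connectedness, $\{q>0\}$ has measure $0$ or $1$. In the second case $d=0$ a.e.\ on $\{q<1\}$, so $q=1$ a.e.

\smallskip
For $f\in L^2$, write $\Gamma=f+c_\lambda[f](U)$ and
\[
B_\lambda[f]=\kappa_\lambda(U)\Gamma^+-\Gamma^-\quad(\lambda<\infty),\qquad B_\infty[f]=(\E f)^+-\Gamma^- .
\]

\begin{lemma}\label{lem:static}
{\rm(a)} The function $c_\lambda[f]$ is a fixed point of $\T^f_\lambda$, and it lies below every $k\ge0$ with $k\ge\T_\lambda^fk$. It increases to $c_\infty[f]$ as $\lambda\uparrow\infty$.

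{\rm(b)} Let $\lambda<\infty$, $B=B_\lambda[f]$ and $w=B^+$. Then $c=c_\lambda[f]$ is bounded, and
\begin{equation}\label{eq:bal}
c(u)=\lambda\E[K(u,U)w],\qquad B+\lambda d(U)w=f+c(U).
\end{equation}
Moreover $\E B=\E f$, $\|B\|_{L^q}\le2\|f\|_{L^q}$ for $q\in[2,\infty)$, and
\begin{equation}\label{eq:energy}
\E w^2+\tfrac\lambda2\,\E\big[K(U,\hat U)(w-\hat w)^2\big]=\E[fw].
\end{equation}
\end{lemma}

\begin{proof}
Part (a) follows from monotone convergence, because $\T^f_\lambda k$ is nondecreasing in $k$ and in $\lambda$.

For (b), integration in $u$ shows that $\T_\lambda^f$ is a contraction of $L^1(I)$ with ratio $\lambda/(1+\lambda)$. It maps $L^1(I)$ into bounded functions, so $c$ is bounded. The identities \eqref{eq:bal} follow from $w=\kappa_\lambda(U)\Gamma^+$. Taking expectations and using the symmetry of $K$ gives $\E B=\E f$. If $f\in L^q$, multiplying by $w^{q-1}$ first gives
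\[
\E w^q+\tfrac\lambda2\,\E\big[K(U,\hat U)(w-\hat w)(w^{q-1}-\hat w^{q-1})\big]=\E[fw^{q-1}].
\]
This proves \eqref{eq:energy} and $\|w\|_{L^q}\le\|f\|_{L^q}$. Finally, $B^-\le f^-$.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $(U^n,f^n)\to(U,f)$ in $L^2$, with uniform labels. Let either $\lambda_n\equiv\lambda<\infty$, or $\lambda_n<\infty$ and $\lambda_n\to\lambda=\infty$. Set $\Gamma^n=f^n+c_{\lambda_n}[f^n](U^n)$. Then
\[
B_{\lambda_n}[f^n]\to B_\lambda[f]\ \text{ in }L^1,\qquad\PP(\Gamma^n<0<\Gamma)+\PP(\Gamma<0\le\Gamma^n)\to0 .
\]
For $\lambda=\infty$, we also have $\E\Gamma^-=(\E f)^-$.
\end{lemma}

\begin{proof}
Let $\lambda<\infty$. By (F1) and induction on $j$, the iterates $(\T_\lambda^{f^n})^j0$ converge pointwise and boundedly to $(\T_\lambda^f)^j0$. By the contraction property, the $L^1$ limit $j\to\infty$ is uniform in $n$. Hence $c_\lambda[f^n]\to c_\lambda[f]$ in $L^1(I)$. By (F1) again, $\Gamma^n\to\Gamma$ in $L^1$, and both claims follow.

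Let $\lambda=\infty$. For finite $\ell$ and large $n$, we have $\Gamma^n\ge f^n+c_\ell[f^n](U^n)$. The right side tends in $L^1$ to $f+c_\ell[f](U)$, which increases to $\Gamma$ with $\ell$. Therefore
\begin{equation}\label{eq:lsc}
\PP(\Gamma^n<0<\Gamma)\to0,\qquad\E\big((\Gamma^n)^--\Gamma^-\big)^+\to0 .
\end{equation}

By \eqref{eq:energy}, $w^n=B_{\lambda_n}[f^n]^+$ is bounded in $L^2$, and $K(U^n,\hat U^n)(w^n-\hat w^n)\to0$ in $L^2$. By (F1) and (F2), any weak limit point $w\ge0$ is a constant. Along the corresponding subsequence, $\E w^n\ge\E f^n$ and \eqref{eq:energy} give
\[
w\ge\E f,\qquad w^2\le\limsup\E(w^n)^2\le w\,\E f .
\]
Thus $w=(\E f)^+$, and the convergence is strong. It follows that
\[
\E(\Gamma^n)^-=\E w^n-\E f^n\to(\E f)^- .
\]
Applying this to the constant sequence $(U,f)$ gives $\E\Gamma^-=(\E f)^-$. Together with \eqref{eq:lsc}, we obtain $(\Gamma^n)^-\to\Gamma^-$ in $L^1$, which proves the remaining claims.
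\end{proof}

The next lemma is a one-dimensional case of Krylov's estimate \cite{Kr}. We include a short proof.

\begin{lemma}\label{lem:kry}
Let $X$ be a real It\^o process with $\E|X_0|<\infty$, drift in $L^1(\dd t\otimes\PP)$, and $\dd\langle X\rangle_t=a_t\dd t$ with $a$ bounded. Then $\E\int_0^Ta_t\one_N(t,X_t)\dd t=0$ for every Lebesgue-null Borel set $N\subset[0,T]\times\R$.
\end{lemma}

\begin{proof}
Let $m_t(\dd x)=\E[a_t;X_t\in\dd x]$. Choose $\psi$ with $\psi''=\rho_\eta*\rho_\eta$ and $|\psi'|\le1$. It\^o's formula for $\psi(X-\hat X)$ gives
\[
\int_0^T\|m_t*\rho_\eta\|_{L^2}^2\dd t=\E\int_0^Ta_t\hat a_t\,\psi''(X_t-\hat X_t)\dd t\le C,
\]
uniformly in $\eta$. So $m_t(\dd x)\dd t$ has a density in $L^2$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:fin} and \ref{thm:limit}}

We treat two sequences at once. For Theorem \ref{thm:fin}, take $\lambda_n\equiv\lambda$ and let $\tau_n(t)$ be the largest multiple of $2^{-n}T$ below $t$. For Theorem \ref{thm:limit}, take $\lambda_n\to\lambda=\infty$ and $\tau_n(t)=t$. In both cases, $X^n$ solves \eqref{eq:El} with parameter $\lambda_n$, where the state $(U,X_t)$ and its law are replaced in the coefficients by $(U,X^n_{\tau_n(t)})$ and its law. Let $f^n_t$ be the resulting value of $b$. The drift is $B_{\lambda_n}[f_t^n]$. We call the volatility $\Sigma^n_t$ and put $A^n=\int_0^\cdot(\Sigma^n_t)^2\dd t$.

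\smallskip\noindent Step 1: Compactness. For each $n$ the drift has linear growth, so $p$-th moments are finite. Lemma \ref{lem:static}(b) and Gronwall's lemma then give
\begin{equation}\label{eq:mom}
\E\sup_t|X^n_t|^p\le C,\qquad\E|X^n_t-X^n_s|^p\le C|t-s|^{p/2},
\end{equation}
with $C$ independent of $n$ and $\lambda_n$. Since $p>2$, the laws are relatively compact for $\mathcal W_2$. By Skorokhod's theorem, along a subsequence, we may assume that $(U^n,X^n,A^n)\to(U,X,A)$ a.s.\ and in $L^2$. Let $\mu=\mathcal L(U,X)$.

\smallskip\noindent Step 2: The drift. Fix $t$ and $u$. By (F1), $[G\mu^n_{\tau_n(t)}](u)\to[G\mu_t](u)$ weakly and with second moments. These measures have the same mass, so they converge in $\WOP$. Apply (F1) also to the map $u\mapsto b_t(u,\cdot)\in C(\R)$. With the Lipschitz condition and \eqref{eq:mom}, this gives $f^n_t\to b_t(U,X_t)$ in $L^2$. The same argument applies to $\sigma$.

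By Lemma \ref{lem:cont}, the drifts converge in $L^1$ to $B_t=B_\lambda[b_t(U,X_t)]$. Hence $X-X_0-\int_0^\cdot B_t\dd t$ is a martingale in the filtration of $(U,X,A)$. Its bracket is $A=\int_0^\cdot a_t\dd t$, with $a$ bounded.

\smallskip\noindent Step 3: The volatility. Let $\Sigma_t$ be the volatility in \eqref{eq:El} or \eqref{eq:Ei}, computed from $\mu$. On almost every path, $(\Sigma^n)^2\to a$ weakly in $L^2(0,T)$. By Lemma \ref{lem:cont}, $\Sigma^n\to\Sigma$ in measure on $\{\Gamma_t(U,X_t)\ne0\}$. So $a=\Sigma^2$ a.e.\ on this set.

For each $u$, the set $\{(t,x):\Gamma_t(u,x)=0\}$ is Lebesgue-null by Assumption \ref{ass:1}. Lemma \ref{lem:kry}, applied conditionally on $U$, gives $a=0$ a.e.\ on $\{\Gamma_t(U,X_t)=0\}$. If $\lambda<\infty$, then $a$ is bounded below, so this set is negligible. If $\lambda=\infty$, then $\Sigma=0$ on it. In both cases $a=\Sigma^2$ a.e. The martingale representation theorem now shows that $\mu$ solves \eqref{eq:El} or \eqref{eq:Ei}, respectively.

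For any solution of \eqref{eq:Ei}, Lemma \ref{lem:cont} gives $\E\Gamma_t^-=\bar b_t^{\,-}$. This proves Theorem \ref{thm:limit}(i). Since $\Gamma_t^-\le b_t^-$, the Cauchy--Schwarz inequality gives (ii).

\smallskip\noindent Step 4: Verification. Let $\mu$ solve \eqref{eq:El}. For $\pi^*$ we have $\Pi_t=\lambda d\,\one_{\{\Gamma_t\ge0\}}$, and \eqref{eq:cons} follows from \eqref{eq:bal}. For $\beta\in\mathcal A_\lambda$,
\[
\int\beta B_t\,\dd\mu_t\le\lambda\int K(u,v)B_t^+(v,y)\,\mu_t(\dd v,\dd y)=\int\pi^*B_t\,\dd\mu_t .
\]
Given $U=u$, the deviating agent therefore follows a Markovian SDE with the same volatility and a drift $B^\beta\le B$, where $B-B^\beta$ is bounded.

Both equations are scalar, with volatility between two positive constants and drift of linear growth. They are thus well posed in law, by \cite[Exercise 7.3.3]{SV} and localization. Mollifying their coefficients in $x$ preserves the order of the drifts, so the mollified solutions are ordered by the classical comparison theorem. They converge in law to the original solutions, by Krylov's estimate (as in the proof of \cite[Theorem 2.6.1]{Kr}) and uniqueness. Their second moments stay bounded. Since $g$ is nondecreasing and Lipschitz, $J_{\pi^*,\mu}(\beta)\le J_{\pi^*,\mu}(\pi^*)$. \qed

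\subsection{Proof of Proposition \ref{prop:id}}

Let $d'$ be the degree of $K'$. Take $\eta\in(0,1)$, a Borel set $S\subset\{d\wedge d'\ge\eta\}$ and $q\in(0,\eta/2)$. Let $f=1$ if $U\in S$ and an independent event of probability $q$ occurs, and let $f=-1$ otherwise. Then $\E f<0$.

The constant $k=2q/\eta<1$ satisfies $k\ge\T_\infty^fk$. Hence $c=c_\infty[f]\le k$, and
\[
c(u)=q\int_S\frac{K(u,v)}{d(v)}\dd v+O(q^2).
\]
On $\{f=-1\}$ we have $(f+c(U))^-=1-c(U)$, so $K$ and $K'$ give the same $c$ a.e. Dividing by $q$, letting $q\to0$ and varying $S$ and $\eta$, we find $K'(u,v)=K(u,v)r(v)$ a.e., with $r=d'/d$. By symmetry, $K(u,v)(r(u)-r(v))=0$ a.e., so $r$ is constant by (F2). \qed

\section{Proof of Theorem \ref{thm:rec}}\label{sec:rec}

We need two lemmas. The first is a quantitative least action principle.

\begin{lemma}\label{lem:lap}
Let $\inf d>0$ and $\alpha,M>0$. There is a constant $C$ with the following property. Let $\E f\le-\alpha$, $\E f^2\le M$, $\lambda\in(0,\infty]$ and $r\ge0$. Then, for every bounded Borel $k$,
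\[
k\ge\T^f_\lambda k-r\quad\Longrightarrow\quad c_\lambda[f]\le k+Cr .
\]
Moreover $c_\lambda[f]\le C$, and $|c_\lambda[f]-c_\lambda[f']|\le C\,\E|f-f'|$ for two such variables $f,f'$.
\end{lemma}

\begin{proof}
For $y\in L^2(I)$, let
\[
\mathcal E(y)=\tfrac12\iint K(u,v)(y(u)-y(v))^2\dd u\dd v=\int d\,y^2-\iint K(u,v)y(u)y(v)\dd u\dd v .
\]
We claim that $\mathrm{Var}(y)\le C\mathcal E(y)$. Otherwise there are centred $y_n$ of norm one with $\mathcal E(y_n)\to0$. By (F2), they tend weakly to zero. The integral operator with kernel $K$ is compact, so $\liminf\mathcal E(y_n)\ge\inf d>0$, a contradiction.

Suppose first that $c=c_\lambda[f]$ is bounded. Put $\zeta=(c-k)^+$, $q(u)=\PP(\Gamma>0|U=u)$ and $y=q\zeta/d$. Since $(f+c)^+-(f+k)^+\le\zeta\one_{\{\Gamma>0\}}$, we have
\begin{equation}\label{eq:z}
\zeta(u)\le\int K(u,v)y(v)\dd v+r .
\end{equation}
Multiply by $y$ and integrate. The inequality $1/q\ge2-q$ gives $\zeta y\ge d(2-q)y^2$, and so
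\[
\mathcal E(y)+\int d(1-q)y^2\le r\|y\|_{L^2}.
\]
From $\alpha\le\E\Gamma^-$ and $\Gamma^-\le f^-$, we get $\int(1-q)\ge\alpha^2/M$. Also
\[
\Big(\int y\Big)^2\int(1-q)\le2\int(1-q)y^2+2\,\mathrm{Var}(y).
\]
These bounds give $\|y\|_{L^2}^2\le Cr\|y\|_{L^2}$. Then \eqref{eq:z} gives $\zeta\le Cr$.

This settles finite $\lambda$. Taking $k=0$ and $r=\sqrt M/\inf d$ bounds $c_\lambda[f]$ uniformly in finite $\lambda$. So $c_\infty[f]$ is bounded, and the argument covers $\lambda=\infty$ too. For the last claim, take $k=c_\lambda[f']$ and $r=\E|f-f'|/\inf d$, and then exchange $f$ and $f'$.
\end{proof}

The second lemma concerns a single label. Fix a sign $\varsigma=\pm1$. Call a Borel function $\Gamma(t,x)$ \emph{regular} if $\Gamma(\cdot,0)$ is bounded, $\Gamma$ is $C^2$ in $x$ with the bounds \eqref{eq:der}, and $\partial_x\Gamma$ has sign $\varsigma$. For $\kappa\in[0,1]$, consider
\begin{equation}\label{eq:one}
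\dd X_t=(\kappa\Gamma^+-\Gamma^-)(t,X_t)\dd t+\sigma\big(\one_{\{\Gamma<0\}}+\kappa\one_{\{\Gamma\ge0\}}\big)(t,X_t)\dd W_t .
\end{equation}
The constants below depend only on $L,T,\sigma$ and on bounds for $|\Gamma(\cdot,0)|$ and $\E X_0^2$.

\begin{lemma}\label{lem:one}
Let $X$ and $X'$ solve \eqref{eq:one} with regular data $(\Gamma,\kappa)$ and $(\Gamma',\kappa')$ and the same initial law.
\begin{itemize}
\item[\rm(a)] Let $\varphi\in C^2$ satisfy $|\varphi'|,|\varphi''|\le L$, and $\varphi\le\Gamma(s,\cdot)$ for all $s\le t$. Then $\E|\varphi^+(X_s)-\varphi^+(X_0)|\le C\kappa$ for $s\le t$.
\item[\rm(b)] If $|\Gamma-\Gamma'|\le e$ on $[0,t]\times\R$, then $\sd(X_t,X_t')\le C(\kappa+\kappa'+e)$.
\item[\rm(c)] For $\kappa=0$, uniqueness in law holds for \eqref{eq:one}.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $\psi=H_\eta(\varphi-\eta)$ is within $2\eta$ of $\varphi^+$. Its derivatives vanish on $\{\varphi\le0\}$, and $|\psi'|\le L$, $|\psi''|\le L+L^2/\eta$. On $\{\varphi>0\}$, both coefficients of \eqref{eq:one} carry the factor $\kappa$. By It\^o's formula,
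\[
\E|\varphi^+(X_s)-\varphi^+(X_0)|\le C(\eta+\kappa+\kappa^2/\eta).
\]
Now let $\eta\downarrow\kappa$.

(b) We shift $X'$ so that it has full volatility near every point where $X$ does. Take $\eta>\kappa+\kappa'+e$, $\delta=\varsigma(L+2)\eta$ and $\tilde X=X'+\delta$. Define
\[
V(s,x)=\E H_\eta(X_s-x)-\E H_\eta(\tilde X_s-x).
\]
This extends continuously to $x\in[-\infty,\infty]$, with $V(s,\infty)=0$ and $V(s,-\infty)=\E X_s-\E\tilde X_s$. Let $a,\tilde a$ be the squared volatilities, and let $F=-\Gamma^-(s,\cdot)$. It\^o's formula gives $\partial_sV=R_1+\frac12R_2+O(\eta)$, uniformly in $x$, where
\begin{align*}
R_1&=\E\big[F(X_s)H_\eta'(X_s-x)\big]-\E\big[F(\tilde X_s)H_\eta'(\tilde X_s-x)\big],\\
R_2&=\E\big[a_s\rho_\eta(X_s-x)\big]-\E\big[\tilde a_s\rho_\eta(\tilde X_s-x)\big].
\end{align*}
The map $s\mapsto V(s,\cdot)$ is the integral of a bounded measurable function with values in the separable space $C([-\infty,\infty])$, so it is differentiable a.e. Hence $m(s)=\max_xV(s,x)$ is Lipschitz, and for a.e.\ $s$ we have $m'(s)=\partial_sV(s,x)$ at any maximizer $x$.

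Suppose that $x$ is finite. Since $\partial_xV=0$, we may replace $F$ by $F-F(x)$ in $R_1$. At a further cost $O(\eta)$, we may replace $H'_\eta(\cdot-x)$ by $\one_{(x,\infty)}$. The function $(F-F(x))\one_{(x,\infty)}$ is $L$-Lipschitz, and its derivative has variation at most $3L$. By \eqref{eq:sl},
\[
R_1\le C\big(\sd(X_s,X_s')+\eta\big).
\]
For $R_2$, let $J=[x-\eta,x+\eta]$. If $\Gamma(s,\cdot)\ge0$ on $J$, then $R_2\le\sigma^2\kappa^2/\eta\le\sigma^2\eta$. Otherwise $\Gamma(s,y)<0$ for some $y\in J$. For all $y'\in J$, we then have
\[
\Gamma'(s,y'-\delta)\le\Gamma(s,y)-(|\delta|-2\eta)/L+e<0 .
\]
So $\tilde a_s=\sigma^2$ whenever $\tilde X_s\in J$. Since $a_s\le\sigma^2$, this gives $R_2\le\sigma^2\partial_x^2V\le0$.

At $x=\pm\infty$ we have $R_2=0$, and the bound on $R_1$ follows directly from \eqref{eq:sl}. In all cases $m'\le C(\sd(X_s,X'_s)+\eta)$, while $m(0)\le|\delta|$. Also, $V(s,x)$ is within $C\eta$ of $\E(X_s-x)^+-\E(X'_s-x)^+$. Exchanging the roles of $X$ and $X'$, we obtain
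\[
\sd(X_s,X_s')\le C\eta+C\int_0^s\sd(X_r,X_r')\dd r,\qquad s\le t .
\]
Apply Gronwall's lemma and let $\eta\downarrow\kappa+\kappa'+e$.

(c) By (b), the one-dimensional marginals are unique from every starting time and point. This implies uniqueness in law \cite[Theorem 6.2.3]{SV}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rec} (i) and (ii)}

\noindent Step 1: Structure of a solution. Let $X$ be any solution of \eqref{eq:Ei}. The function $\bar b$ is continuous. Fix $t$ such that $\bar b<0$ on $[0,t]$. By Lemma \ref{lem:lap}, $c_s$ is bounded and continuous in $s$ on this interval. Given $U=u$, the process $X$ solves \eqref{eq:one} with $\kappa=0$. The sign $\varsigma$ of $\partial_xh$ depends only on $u$, by continuity.

The drift is nonpositive, so $z_s(u)=\E[G(u,U)X_s]$ is nonincreasing in $s$. Hence $b_s(u,x)=h(s,u,x,z_s(u))$ is nonincreasing in $s$. Let
\[
\underline c=\inf_{s\le t}c_s,\qquad\T_s=\T_\infty^{\,b_t(U,X_s)} .
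\]
For bounded $k\le\underline c$, Lemma \ref{lem:one}(a) applies to $\varphi=b_t(u,\cdot)+k(u)$. It gives $\T_sk=\T_0k$ for all $s\le t$.

In particular, $c_s\ge\T_s\underline c=\T_0\underline c$ for all $s\le t$, so $\underline c\ge\T_0\underline c$. By Lemma \ref{lem:static}(a), $k:=c_\infty[b_t(U,X_0)]\le\underline c$. Then $\T_tk=\T_0k=k$, and the same lemma gives $c_t\le k$. Therefore $c_t=k=\underline c$. This proves that $c$ is nonincreasing, and it gives both identities in \eqref{eq:ab}.

The functions $z_s$ and $b_s$ are Lipschitz in $s$, and $\E b_s(U,X_0)\le\bar b_0$. By \eqref{eq:ab} and Lemma \ref{lem:lap}, $c_s$ is Lipschitz in $s$ as well. Let $\gamma_s$ be the zero of $\Gamma_s(U,\cdot)$, and put $v_s=\varsigma\gamma_s$ and $Y_s=\varsigma(\gamma_s-X_s)$. Then $v$ is nondecreasing and Lipschitz. After replacing $W$ by $-\varsigma W$,
\begin{equation}\label{eq:Y}
\dd Y_s=\dd v_s+F(s,Y_s)\dd s+\sigma\one_{\{Y_s>0\}}\dd W_s,
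\end{equation}
where $F(s,y)=\varsigma\Gamma_s^-(U,\gamma_s-\varsigma y)$ is $L$-Lipschitz in $y$ and vanishes for $y\le0$.

On $\{Y_0>0\}$, \eqref{eq:ab} and the monotonicity of $\Gamma$ in time give $Y\ge0$. Then \eqref{eq:Y} gives $\E[Y_t;Y_0>0]\ge e^{-Lt}\E Y_0^+$. Since $Y^+/L\le\Gamma^-\le LY^+$,
\[
-\bar b_t=\E\Gamma_t^-\ge L^{-2}e^{-Lt}\,\E\Gamma_0^-=-L^{-2}e^{-Lt}\,\bar b_0 .
\]
By continuity, $\bar b$ never reaches zero. All the conclusions of this step therefore hold on $[0,T]$.

\smallskip\noindent Step 2: The thresholds. We allow $\lambda=\infty$, in which case $X^\lambda$ is a second solution of \eqref{eq:Ei}. There are $\alpha>0$ and $\lambda_0<\infty$ such that every solution with $\lambda\ge\lambda_0$ satisfies $\bar b^\lambda\le-\alpha$ on $[0,T]$. Indeed, the functions $\bar b^\lambda$ are equicontinuous by \eqref{eq:mom}. Along any convergent sequence with $\lambda\to\infty$, they tend to the function $\bar b$ of a solution of \eqref{eq:Ei}, and Step 1 bounds that function. Lemma \ref{lem:lap} now bounds $c^\lambda$, so the constants in Lemma \ref{lem:one} are uniform in $u$ and in $\lambda\ge\lambda_0$. Note also that $\kappa_\lambda\le C/\lambda$.

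Fix $t$, and now set
\[
r=r(t)=\frac1\lambda+\sup_{s\le t,\,u\in I}|z^\lambda_s(u)-z_s(u)|,\qquad\underline c=\inf_{s\le t}c_s^\lambda,\qquad\T_s=\T_\infty^{\,b_t(U,X^\lambda_s)} .
\]
For $s\le t$, we have $|b^\lambda_s-b_s|\le Lr$, and hence $b_s^\lambda\ge b_t-Lr$. Let $k$ be bounded with $k\le\underline c+C_1r$. Lemma \ref{lem:one}(a), applied to $\varphi=b_t(u,\cdot)+k(u)-(C_1+L)r$, gives
\begin{equation}\label{eq:fr}
|\T_sk-\T_0k|\le C(1+C_1)r,\qquad s\le t .
\end{equation}

Replacing $d+1/\lambda$ by $d$ in \eqref{eq:T} costs $O(1/\lambda)$. Hence
\[
c^\lambda_s\ge\T_s\underline c-Cr\ge\T_0\underline c-Cr,\qquad s\le t,
\]
and so $\underline c\ge\T_0\underline c-Cr$. By \eqref{eq:ab}, $c_t$ is the least fixed point of $\T_0$. Lemma \ref{lem:lap} therefore gives $c_t\le\underline c+C_1r$ for some constant $C_1$.

We may now use \eqref{eq:fr} with $k=c_t$:
\[
c_t=\T_0c_t\ge\T_tc_t-Cr\ge\T_\lambda^{\,b^\lambda_t(U,X_t^\lambda)}c_t-Cr .
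\]
Lemma \ref{lem:lap} gives $c^\lambda_t\le c_t+Cr$. Altogether, $|c_t^\lambda-c_t|\le Cr(t)$.

\smallskip\noindent Step 3: Closing the estimate. By Step 2, $|\Gamma^\lambda_s-\Gamma_s|\le Cr(t)$ for $s\le t$. Lemma \ref{lem:one}(b) gives $\sd(X^\lambda_t,X_t)\le Cr(t)$ conditionally on $U=u$, for a.e.\ $u$. By \eqref{eq:sl}, the conditional means of the two drifts differ by at most $Cr(t)$. Integrating against $G$, we get
\[
r(t)\le\frac1\lambda+C\int_0^tr(s)\dd s .
\]
Thus $r(T)\le C/\lambda$, which is the upper bound in (ii). For $\lambda=\infty$ we get $r=0$, so any two solutions of \eqref{eq:Ei} have the same function $\Gamma$. By Lemma \ref{lem:one}(c), they have the same law. This proves (i).

\smallskip\noindent Step 4: Optimality. Suppose that $\PP(b_0(U,X_0)>0)>0$. Since $\Gamma_0\ge b_0$, there is $t>0$ with $\PP(\Gamma_t(U,X_0)>0)>0$. Fix a sequence $\lambda\to\infty$. Take a label $u$ such that $\nu_u$ charges the half-line $J=\{\Gamma_t(u,\cdot)>0\}$. On $J$, the measure
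\[
\vartheta(\dd x)=\Big(\int_0^t\Gamma_s(u,x)\dd s\Big)\nu_u(\dd x)
\]
is finite and nonzero, so it is not a multiple of Lebesgue measure. Hence $\int\psi'\dd\vartheta\ne0$ for some $\psi\in C_c^\infty(J)$.

By Lemma \ref{lem:one}(a) with $\varphi=\Gamma_t(u,\cdot)$, the conditional law of $X_s$ agrees with $\nu_u$ on $J$ for $s\le t$. For large $\lambda$, we have $\Gamma_s^\lambda>0$ on the support of $\psi$ for all $s\le t$. It\^o's formula gives
\[
\E_u\psi(X_t^\lambda)-\E_u\psi(X_t)=\kappa_\lambda(u)\int_0^t\E_u\big[\Gamma^\lambda_s(u,X_s^\lambda)\psi'(X_s^\lambda)\big]\dd s+O(\lambda^{-2}).
\]
By Step 3, $\lambda$ times this quantity tends to $d(u)^{-1}\int\psi'\dd\vartheta\ne0$. By \eqref{eq:sl}, the conditional distance satisfies $\liminf\lambda\,\sd(X_t^\lambda,X_t)>0$ for a set of labels of positive measure. Fatou's lemma in $u$ then gives $\liminf\lambda D(\lambda)>0$. \qed

\subsection{Proof of Theorem \ref{thm:rec} (iii)}

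In both cases, $b_t(u,x)$ decreases in $t$ at a rate bounded away from zero. In the second case this holds because $\dot z_t(u)=-\E[G(u,U)\Gamma_t^-]\le\eta\,\bar b_t\le-\eta\alpha$. Since $c_t$ is nonincreasing and $|\partial_x\Gamma|\le L$, we have $0<\underline v\le\dot v\le\bar v$ for some constants $\underline v,\bar v$.

Condition on a value of $(U,X_0)$ with $\Gamma_0(U,X_0)<0$. Such values have positive probability. Then $Y\ge0$ solves \eqref{eq:Y}, with deterministic $v$, $F$ and $Y_0>0$. Let $Z=\{t:Y_t=0\}$.

\smallskip\noindent Step 1: Stickiness. On an interval contained in $Z$, equation \eqref{eq:Y} would give $\dd v=0$, which is impossible. Next we argue as in \cite[Remark 1]{KSS}. If $|Z|=0$ a.s., then $\dd Y=(\dot v+F)\dd t+\sigma\dd W$. By Girsanov's theorem, $Y$ would become negative with positive probability. Hence $\E|Z|>0$.

\smallskip\noindent Step 2: An approximation. By Cherny's theorem \cite{Che}, uniqueness in law and the existence of a strong solution imply pathwise uniqueness. A strong solution of \eqref{eq:Ei} would give one of \eqref{eq:Y} for almost every conditioning. In view of Lemma \ref{lem:one}(c), it is enough to show that pathwise uniqueness fails for \eqref{eq:Y}. Suppose that it holds.

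Let $\Delta=2^{-n}T$ and $v^n_t=v_{\Delta\lfloor t/\Delta\rfloor}$. Define $Y^n\ge0$ from the same $Y_0$ and $W$ as follows. Within each cell $[j\Delta,(j+1)\Delta)$, it solves $\dd Y^n=F(t,Y^n)\dd t+\sigma\dd W$ until it hits zero, and then stays there. At the end of the cell it jumps by the increment of $v^n$. The process $\tilde Y^n=Y^n+v-v^n$ is continuous, lies within $\bar v\Delta$ of $Y^n$, and satisfies
\[
\dd\tilde Y^n=\dd v+F(t,Y^n)\dd t+\sigma\one_{\{Y^n>0\}}\dd W .
\]

The family $\big(\tilde Y^n,\int_0^\cdot\one_{\{Y^n>0\}}\dd t,Y,W\big)$ is tight. Let $\big(\tilde Y,\int_0^\cdot a\,\dd t,Y,W\big)$ be a limit in law. In the joint filtration, $W$ is a Brownian motion, and $\tilde Y\ge0$ has drift $\dot v+F(t,\tilde Y)$. Its martingale part $M$ satisfies $\dd\langle M\rangle=\sigma^2a\,\dd t$ and $\dd\langle M,W\rangle=\sigma a\,\dd t$.

By uniform convergence, $a=1$ a.e.\ on $\{\tilde Y>0\}$. By the occupation times formula, $a=0$ a.e.\ on $\{\tilde Y=0\}$. Thus $M-\sigma\int\one_{\{\tilde Y>0\}}\dd W$ has zero bracket, and $\tilde Y$ solves \eqref{eq:Y}. Pathwise uniqueness gives $\tilde Y=Y$.

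Consequently $Q^n=\tilde Y^n-Y\to0$ uniformly in probability, and also in $L^2$ by the usual moment bounds. The drift of $Q^n$ tends to zero because $F$ is Lipschitz. So its martingale part tends to zero in $L^2$, which means that
\begin{equation}\label{eq:ind}
\E\int_0^T\big|\one_{\{Y^n_t=0\}}-\one_{\{Y_t=0\}}\big|\dd t\to0 .
\end{equation}

\smallskip\noindent Step 3: Counting upcrossings. On $Z_n=\{t:Y^n_t=Y_t=0\}$, the process $Q^n$ equals the sawtooth function $v-v^n$. Let $\theta=\underline v/(4\bar v)$. Call a cell \emph{good} if $Z_n$ fills more than the fraction $1-\theta$ of it, and let $N_n$ be the number of good cells. By \eqref{eq:ind} and Lebesgue's differentiation theorem, the cell averages of $\one_{Z_n}$ converge to $\one_Z$ in $L^1(\dd t\otimes\PP)$. Hence
\begin{equation}\label{eq:good}
\Delta\,\E N_n\to\E|Z|>0 .
\end{equation}

A good cell meets $Z_n$ within its first $\theta\Delta$ units of time, where $v-v^n\le\underline v\Delta/4$. It also meets $Z_n$ in its second half, where $v-v^n\ge\underline v\Delta/2$. So $Q^n$ makes at least $N_n$ upcrossings of $[\underline v\Delta/4,\underline v\Delta/2]$. Doob's upcrossing argument gives a predictable process $\chi$ with values in $\{0,1\}$ such that
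\[
\frac{\underline v\Delta}4\,N_n\le\int_0^T\chi\,\dd Q^n+|Q^n_T|+\frac{\underline v\Delta}4 .
\]
Taking expectations,
\[
\frac{\underline v\Delta}4\,\E N_n\le L\,\E\int_0^T|Y^n_t-Y_t|\dd t+\E|Q^n_T|+\frac{\underline v\Delta}4\longrightarrow0 .
\]
This contradicts \eqref{eq:good}, so pathwise uniqueness fails. \qed

\end{document}
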